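# SHARP LIMITS OF A ROUGHNESS CONDITION FOR GENERALISED MAXIMUM LIKELIHOOD IN PERIODIC REGULARISATION

Claude

*Autonomous unpublished manuscript*

Let $\lambda_M$ be the "expected" generalised maximum likelihood (GML) estimate of the regularisation parameter for an equation $Kf_0=g$ with $n$ noisy data, and let $J_n$ be the least penalty of a function that fits the exact data. Lukas showed that $\lambda_M$ is sub-optimal for smooth solutions, and suggested that it should do well if $J_n$ is of order $n$. We settle this question for the risk in periodic problems with equally spaced points, uncorrelated errors, continuous $g$ and penalty eigenvalues $|\nu|^r$, $r>1$. If $r\ge2$, the condition implies that the inefficiency of $\lambda_M$ is bounded. If $r<2$, the inefficiency can grow as a power of $n$ along a subsequence, even when $J_n/n$ has a positive limit. We find the worst exponent, and also the critical Hölder exponent of $g$ above which the failure cannot occur. A positive limit for $J_n/n$ guarantees that the inefficiency tends to $1$ if and only if $r=2$.

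## 1. INTRODUCTION

Suppose that the solution $f_0$ of a linear equation $Kf=g$ is to be recovered from observations $y_i=g(x_i)+\varepsilon_i$, $i=1,\dots,n$, with uncorrelated errors of variance $\sigma^2$. The regularised solution $f_{n\lambda}$ minimises

$$n^{-1}\sum_{i=1}^n\big(Kf(x_i)-y_i\big)^2+\lambda\|Pf\|_W^2 \tag{1.1}$$

over a Hilbert space $W$, where $P$ is an orthogonal projection whose null space has finite dimension $m$. Let $A$ be the influence matrix, which maps $y$ to the fitted values. The GML method of Anderssen and Bloomfield [1] and Wahba [12] selects $\lambda$ by minimising

$$M(\lambda)=\frac{y^T(I-A)y}{[\det^+(I-A)]^{1/(n-m)}},$$

where $\det^+$ is the product of the non-zero eigenvalues. Let $\lambda_M$ minimise $EM(\lambda)$, and let $\lambda_R$ minimise the risk $ER(\lambda)=En^{-1}\sum_i(Kf_{n\lambda}(x_i)-g(x_i))^2$. The inefficiency of $\lambda_M$ is

$$I_{M/R}=ER(\lambda_M)/ER(\lambda_R).$$

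The estimate is called asymptotically optimal (ao) if $I_{M/R}\to1$, and weakly ao if $I_{M/R}=O(1)$.

Lukas [5, Theorem 4.2] proved that $I_{M/R}\to\infty$ if $f_0$ is smooth relative to $W$ and $Pf_0\neq0$. When the eigenvalues of the penalty grow like $\nu^r$, his lower bound for the smoothest solutions is of order $n^{r/((r+1)(2r+1))}$.

For rough solutions there is an identity of Wahba [12]. If the coordinates $g_{\nu n}$ of the exact data and the eigenvalues $\lambda_{\nu n}$ of the projected kernel matrix satisfy $g_{\nu n}^2=b\lambda_{\nu n}$ for every $\nu$, then $\lambda_M=\lambda_R=\sigma^2/(bn)$. This led Lukas [5, (4.12)] to suggest that GML should do well under the single summed condition

$$J_n:=\sum_\nu g_{\nu n}^2/\lambda_{\nu n}\approx n,\qquad n\to\infty, \tag{1.2}$$

where $\approx$ denotes equality of order. We shall also consider the stronger condition

$$J_n\sim bn\quad\text{for some } b>0. \tag{1.3}$$

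Here $J_n$ is the minimum of $\|Pf\|_W^2$ subject to $Kf(x_i)=g(x_i)$ for all $i$. The difficulty is that $\lambda_M$ depends on frequencies of order $n^{1/r}$ or less, whereas $J_n$ depends on frequencies of order $n$, which are affected by aliasing.

We determine how far the suggestion is correct in the periodic setting of [1, 2], with $x_i=i/n$, penalty eigenvalues $|\nu|^r$ and an arbitrary continuous $g$. The outcome is as follows.

| | Guaranteed by (1.2) | Under (1.3) |
|---|---|---|
| $1<r<2$ | $I_{M/R}=O(n^{\kappa})$ | no bound $o(n^\kappa)$ holds for all $g$ |
| $r=2$ | $I_{M/R}=O(1)$ | $I_{M/R}\to1$ |
| $r>2$ | $I_{M/R}=O(1)$ | $\limsup I_{M/R}>1$ for some $g$ |

The exponent in the first row is

$$\kappa=\min\left\{\frac{r(r-1)^2}{(r+1)^2},\ \frac{r}{(r+1)(2r+1)}\right\}. \tag{1.4}$$

The positive results for $r\ge2$ are Theorems 3.1 and 3.2, the first row is Theorem 4.1, and the example for $r>2$ is Theorem 4.3. For $(3+\sqrt{17})/4\le r<2$, the exponent $\kappa$ equals the one found in [5] for the smoothest solutions. It tends to $2/15$ as $r\uparrow2$, although at $r=2$ there is no loss at all under (1.3).

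For $r<2$ the suggestion can be rescued by a little regularity. Theorems 3.1 and 4.2 show that (1.2) implies weak optimality for $g\in C^\alpha$ if $\alpha>\alpha_r$, and does not if $\alpha<\alpha_r$, where

$$\alpha_r=\frac{(r-1)(2-r)}{2(3-r)}. \tag{1.5}$$

Rates for the likelihood choice of $\lambda$ with a fixed rough function were obtained by Szabó, van der Vaart and van Zanten [11] and by Sniekers and van der Vaart [10]. These works start from assumptions on the decay of the Fourier coefficients. Once two-sided bounds on that decay are known, the passage to weak optimality is of the same kind as their arguments. Our task is to decide whether (1.2) yields such bounds.

The quantity $J_n/n$ is essentially the maximum likelihood estimate of scale in Gaussian process interpolation, and its growth has been estimated from the smoothness of $g$ in [3, 4]. In the converse direction, Schaback and Wendland [9] and Wenzel [13] deduce smoothness from the behaviour of interpolants. We borrow their telescoping argument in Lemma 2.1, but we must also deduce *roughness*. For $r\le2$ this turns on the divisors of $n$. That divisibility can affect Riemann sums of irregular functions is known from Rudin [8]. We know of no earlier proof or disproof of the suggestion.

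As in [5], all results concern the expected estimate. We do not impose the quadrature Assumption 5 of [5], which in our setting can hold only for $r>3$, as one sees by testing it on a narrow bump at a design point.

## 2. PRELIMINARY RESULTS

For a function $v$ of period $1$, let $\hat v_\nu$ be its Fourier coefficients and $\|v\|$ its $L^2(0,1)$ norm. Put

$$|v|_r^2=\sum_{\nu\ne0}|\nu|^r|\hat v_\nu|^2,\qquad \|v\|_n^2=\frac1n\sum_{i=1}^n|v(i/n)|^2,\qquad \tilde v_{\nu n}=\frac1n\sum_{j=1}^n v(j/n)e^{-2\pi\mathrm i\nu j/n}.$$

The following assumptions are in force throughout.

**ASSUMPTION 1.** $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$, with $\sigma>0$ fixed.

**ASSUMPTION 2.** The points are $x_i=i/n$. For some $r>1$, the operator $K$ maps $W$ bijectively onto the real continuous periodic functions with $|v|_r<\infty$, and $\|Pf\|_W=|Kf|_r$.

**ASSUMPTION 3.** The function $g$ is real, continuous and periodic, and does not depend on $n$.

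Up to a rescaling of $\lambda$, periodic linear and cubic smoothing splines have $K=I$, with $r=2$ and $r=4$ respectively. The range $r<2$ corresponds to Sobolev penalties on $Kf$ of order between $1/2$ and $1$. Both $EM$ and $ER$ depend on the problem only through $g$, $r$ and $\sigma$, so in our examples one may take $K=I$ and $f_0=g$.

We write $a\lesssim b$ for $a=O(b)$, with constants that may depend on $g$, $\sigma$ and fixed exponents.

Let $\Lambda_n=\{\nu\in\mathbb Z:-n/2<\nu\le n/2,\ \nu\ne0\}$ and $\zeta_s(x)=\sum_{l\in\mathbb Z}|x+l|^{-s}$. For $\nu\in\Lambda_n$ define

$$\gamma_{\nu n}=n^r/\zeta_r(\nu/n),\qquad\text{so that}\qquad 0\le\log(|\nu|^r/\gamma_{\nu n})\lesssim|\nu/n|^r. \tag{2.1}$$

Let $s_n$ be the interpolant of $g$ at the $x_i$ with least seminorm $|\cdot|_r$. Minimising separately in each residue class modulo $n$ shows that $s_n$ has mean $\tilde g_{0n}$, has coefficient $\gamma_{\nu n}|\nu+ln|^{-r}\tilde g_{\nu n}$ at frequency $\nu+ln$ for $\nu\in\Lambda_n$, and has no other frequencies. Hence $\|s_n\|\le\|g\|_n$ and

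$$J_n=J_n(g)=\sum_{\nu\in\Lambda_n}\gamma_{\nu n}|\tilde g_{\nu n}|^2 .$$

This formula defines a seminorm $J_n^{1/2}$ on all periodic functions. It satisfies

$$J_n(v)\le n^r\|v\|_n^2,\qquad\text{and}\qquad J_n(v)\le|v|_r^2\ \text{ for continuous } v. \tag{2.2}$$

If $v$ is a trigonometric polynomial of degree at most $D$, the Cauchy–Schwarz inequality in each residue class gives

$$\|v\|_n^2\le(1+2D/n)\|v\|^2. \tag{2.3}$$

Let $w(t)=1/(1+t)$ and $u=1-w$, and write $w_\nu=w(\lambda\gamma_{\nu n})$ and $u_\nu=1-w_\nu$. The matrix $A$ preserves the mean and multiplies the $\nu$th discrete Fourier coefficient by $w_\nu$. For a function $F$, define

$$S_n(F,\lambda)=\sum_{\nu\in\Lambda_n}F(\lambda\gamma_{\nu n})|\tilde g_{\nu n}|^2,\qquad S(F,\lambda)=\sum_{\nu\ne0}F(\lambda|\nu|^r)|\hat g_\nu|^2 .$$

Then, with sums and products over $\Lambda_n$,

$$ER(\lambda)=S_n(u^2,\lambda)+\frac{\sigma^2}{n}\Big(1+\sum w_\nu^2\Big),\qquad EM(\lambda)=\frac{nS_n(u,\lambda)+\sigma^2\sum u_\nu}{(\prod u_\nu)^{1/(n-1)}}. \tag{2.4}$$

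Both functions extend continuously to $[0,\infty]$, and $\lambda_R$ and $\lambda_M$ denote any global minimisers.

We always write $k=\lambda^{-1/r}$, and correspondingly $k_M$ and $k_R$. By (2.1), $\sum w_\nu\approx\sum w_\nu^2\approx k$ for $1\le k\le n$. For real $\tau$, let

$$m_\tau=\int_{\mathbb R}|x|^{\mathrm i\tau}w^2(|x|^r)\,dx,\qquad\text{so that}\qquad \int_{\mathbb R}|x|^{\mathrm i\tau}(w^2u)(|x|^r)\,dx=\frac{1+\mathrm i\tau}{2r}\,m_\tau \tag{2.5}$$

by integration by parts. If $k\to\infty$ and $k=o(n)$, convergence of Riemann sums gives

$$\sum w_\nu^2\sim m_0k,\qquad \sum w_\nu^2u_\nu\sim m_0k/(2r). \tag{2.6}$$

For an integer $X\ge1$, let $V_Xg$ be the de la Vallée Poussin mean of $g$. Its multiplier is $1$ for $|\nu|\le X$, is $0$ for $|\nu|\ge2X$, and is linear in between. Put $h_X=g-V_Xg$. We use three standard facts (see [14]): $\|h_X\|_\infty\to0$; $\|(V_Xg)'\|_\infty=o(X)$; and $\|h_X\|_\infty\lesssim X^{-\alpha}$ if $g\in C^\alpha$ with $0<\alpha<1$. Finally, let

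$$\Gamma(X)=\sum_{|\nu|\le X}|\nu|^r|\hat g_\nu|^2 .$$

**LEMMA 2.1.** *If $J_n\lesssim n$, then*

*(a) $\sum_{|\nu|\ge X}|\hat g_\nu|^2\lesssim X^{1-r}$ and $\Gamma(X)\lesssim X$ for $X>0$;*

*(b) $\sum_{\nu\in\Lambda_n\cup\{0\}}|\tilde g_{\nu n}-\hat g_\nu|^2\lesssim n^{1-r}$;*

*(c) $\sum_{i=1}^N h_X(i/N)^2\lesssim X^{2-r}$, uniformly over integers $1\le N\le X$.*

PROOF: If $v$ is continuous and $|v|_r<\infty$, then $\tilde v_{\nu n}=\sum_l\hat v_{\nu+ln}$. By the Cauchy–Schwarz inequality,

$$\sum_{\nu\in\Lambda_n\cup\{0\}}|\tilde v_{\nu n}-\hat v_\nu|^2+\sum_{|\nu|\ge n/2}|\hat v_\nu|^2\lesssim n^{-r}|v|_r^2 . \tag{2.7}$$

In particular, $\|v\|^2\lesssim n^{-r}|v|_r^2$ if $v$ vanishes at the $x_i$. Thus $s_n\to g$ in $L^2$ when $g$ is a trigonometric polynomial. Since $\|s_n\|\le\|g\|_\infty$, the same holds for every continuous $g$.

Taking $v=s_{2n}-s_n$ gives $\|s_{2n}-s_n\|^2\lesssim n^{1-r}$. Summing the norms along $n,2n,4n,\dots$, we get $\|g-s_n\|^2\lesssim n^{1-r}$. Together with (2.7) for $v=s_n$, this proves (b) and the first part of (a). The second part follows by summing over dyadic blocks.

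For (c), choose a multiple $n$ of $N$ in $[X,2X]$. The sum is then at most $n\|h_X\|_n^2$. Let $p$ be the Fourier sum of $g$ over $\Lambda_n\cup\{0\}$. By (b), $\|g-p\|_n^2\lesssim X^{1-r}$. The polynomial $p-V_Xg$ has frequencies in $X/2\le|\nu|\le2X$ and coefficients bounded by $|\hat g_\nu|$. Hence $\|p-V_Xg\|_n^2\lesssim X^{1-r}$ by (a) and (2.3). □

**LEMMA 2.2.** *Suppose that $J_n\lesssim n$, and let $F$ be one of $u$, $u^2$, $uw$ and $u^2w$. Then, uniformly in $\lambda>0$,*

$$|S_n(F,\lambda)^{1/2}-S(F,\lambda)^{1/2}|\lesssim n^{(1-r)/2}\qquad\text{and}\qquad S_n(u,\lambda)\lesssim k^{1-r}.$$

PROOF: We use the triangle inequality in $\ell^2$. Since $0\le F\le1$, Lemma 2.1 allows us to replace $\tilde g_{\nu n}$ by $\hat g_\nu$ and to ignore frequencies outside $\Lambda_n$. Also $F(t)^{1/2}$ is a Lipschitz function of $\log t$. So, by (2.1), replacing $\gamma_{\nu n}$ by $|\nu|^r$ causes a squared error of order at most

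$$\sum_{\Lambda_n}|\nu/n|^{2r}|\hat g_\nu|^2\le n^{-r}\Gamma(n)\lesssim n^{1-r}.$$

This proves the first bound.

Next, $S(u,\lambda)\le\lambda\Gamma(k)+\sum_{|\nu|>k}|\hat g_\nu|^2\lesssim k^{1-r}$, which gives the second bound for $k\le n$. For $k>n$, use $S_n(u,\lambda)\le\lambda J_n$. □

**LEMMA 2.3.** *Suppose that (1.2) holds. Then $k_M$ and $k_R$ tend to infinity and are $O(n^{1/r})$. There is a constant $c_*>0$ such that*

$$ER(\lambda_M)\lesssim\inf_{1\le k\le c_*n}\{S_n(u,\lambda)+k/n\}\lesssim n^{1/r-1}. \tag{2.8}$$

*Moreover,*

$$S_n(uw,\lambda_M)\sim\sigma^2m_0k_M/n . \tag{2.9}$$

PROOF: Let a bar denote the average over $\Lambda_n$. By (2.4), $EM=\sigma^2(n-1)e^{\Phi}$, where

$$\Phi(\lambda)=\log\Big(1+\frac{nS_n(u,\lambda)}{\sigma^2(n-1)\bar u}\Big)+\Psi(\lambda),\qquad \Psi=\log\bar u-\overline{\log u}.$$

We have $\Psi(\infty)=0$ and $\lambda\Psi'=-(\overline{w^2}-\bar w^2)/\bar u\le0$.

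For small $c_*$, large $n$ and $k\le c_*n$, we have $\bar u\ge1/2$. The variance $\overline{w^2}-\bar w^2$ is $O(\lambda^{-2}/n)$ for $k\le1$, and is of exact order $k/n$ for $1\le k\le c_*n$. On integrating, we find that $\Psi\lesssim k/n$ for $1\le k\le c_*n$, and that $\Psi\gtrsim k/n$ for $2\le k\le c_*n$.

It follows that $\Phi(\lambda_M)$ is at most a constant times the infimum in (2.8). Taking $\lambda=1/n$ in Lemma 2.2 shows that this infimum is $O(n^{1/r-1})$. Since $\Psi$ is monotone, $k_M\lesssim n^{1/r}$. Since $\bar u\le1$, also $S_n(u,\lambda_M)\lesssim\Phi(\lambda_M)\to0$.

By (1.2), $g$ is not constant, so $\tilde g_{\nu n}\to\hat g_\nu\ne0$ for some fixed $\nu\ne0$. This forces $k_M\to\infty$. Therefore

$$ER(\lambda_M)\lesssim S_n(u,\lambda_M)+k_M/n\lesssim\Phi(\lambda_M),$$

which gives (2.8). The assertions about $k_R$ follow in the same way from (2.4) and $ER(\lambda_R)\le ER(\lambda_M)$.

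Finally, $\lambda_M$ is an interior minimum for large $n$. As in [5, (4.11)], it therefore satisfies

$$S_n(uw,\lambda)=\bar w\,S_n(u,\lambda)+\sigma^2\frac{n-1}{n}\big(\overline{w^2}-\bar w^2\big).$$

The first term on the right is $o(k_M/n)$, and so is $\bar w^2$. Now (2.6) gives (2.9). □

In particular, under (1.2) nothing changes if the minimisation is restricted to $[\lambda_n,\infty)$ with $\lambda_n=o(1/n)$.

## 3. OPTIMALITY PROPERTIES OF $\lambda_M$

We first show that, on average over $n$, frequencies far above $n$ contribute little to $J_n$. Write $\operatorname{Av}$ for the average over $N<n\le2N$.

**LEMMA 3.1.** *Suppose that $J_n\lesssim n$. Suppose also that either $r\ge2$, or $r<2$ and $g\in C^\alpha$ for some $\alpha\in(\alpha_r,1)$. Then, with $L$ and $N$ running through the integers,*

$$\lim_{L\to\infty}\limsup_{N\to\infty}N^{r-1}\operatorname{Av}\|h_{LN}\|_n^2=0 .$$

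PROOF: Let $X$ run through the numbers $2^jLN$, $j\ge0$, and put $d_X=h_X-h_{2X}$. Then $h_{LN}=\sum_Xd_X$ uniformly. Each $d_X$ has degree at most $4X$, and $\|d_X\|^2\lesssim X^{1-r}$ by Lemma 2.1(a).

*The case $r>2$.* By (2.3), for $N<n\le2N$,

$$\|h_{LN}\|_n\lesssim\sum_X(X/N)^{1/2}X^{(1-r)/2}\lesssim(L^{2-r}N^{1-r})^{1/2}, \tag{3.1}$$

as required.

For $r\le2$ this series diverges, and we group the design points by their denominators. Let $T_q(v)=\sum|v(a/q)|^2$, where the sum is over $1\le a\le q$ with $\gcd(a,q)=1$. Then $n\|v\|_n^2=\sum_{q\mid n}T_q(v)$. Since $q$ has at most $2N/q$ multiples up to $2N$,

$$\operatorname{Av}\|h_{LN}\|_n^2\le\frac2N\,\Sigma,\qquad\text{where}\quad\Sigma=\sum_{q\le2N}\frac{T_q(h_{LN})}{q}.$$

It suffices to prove that $\limsup_NN^{r-2}\Sigma\lesssim L^{1-r}$.

The large sieve inequality (see [6]) states that $\sum_{q\le Q}T_q(v)\le(Q^2+2D+1)\|v\|^2$ for every trigonometric polynomial $v$ of degree at most $D$. Hence

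$$\sum_{Q\le q<2Q}\frac{T_q(d_X)}{q}\lesssim(Q+X/Q)X^{1-r}. \tag{3.2}$$

*The case $r<2$.* Since $\alpha>\alpha_r$, we can choose $p<(3-r)/(2-r)$ with $2\alpha p>r-1$. Given $Q$, let $Y$ be the first value of $X$ with $X\ge Q^p$, and write $h_{LN}=\sum_{X<Y}d_X+h_Y$. Minkowski's inequality, (3.2) and the bound $\|h_Y\|_\infty\lesssim Q^{-\alpha p}$ give

$$\sum_{Q\le q<2Q}\frac{T_q(h_{LN})}{q}\lesssim Q(LN)^{1-r}+Q^{p(2-r)-1}+Q^{1-2\alpha p}.$$

The last two exponents of $Q$ are less than $2-r$. Summing over powers of two $Q\le2N$, we get $\Sigma\lesssim L^{1-r}N^{2-r}+o(N^{2-r})$.

*The case $r=2$.* We claim that, uniformly in $X$ and in integers $\ell\ge1$,

$$\sum_{\ell\le q\le X^{1/\ell}}\frac{T_q(h_X)}{q}\lesssim\frac1\ell . \tag{3.3}$$

Let $\Pi$ be the product of $\ell$ independent integers, each uniformly distributed on $\{1,\dots,\lfloor X^{1/\ell}\rfloor\}$. Since $\Pi\le X$, Lemma 2.1(c) gives $\sum_{q\mid\Pi}T_q(h_X)\lesssim1$ for every outcome. An integer $q$ in the range of (3.3) divides each factor with probability at least $1/(2q)$. It therefore divides $\Pi$ with probability at least $1-e^{-\ell/(2q)}\ge\ell/(4q)$. Taking expectations proves (3.3).

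Now fix $\ell$ and $L$, let $N$ be large, and split $\Sigma$ into three parts.

The terms with $q<\ell$ total at most $\ell\|h_{LN}\|_\infty^2=o(1)$. The terms with $\ell\le q\le N^{1/\ell}$ total $O(1/\ell)$ by (3.3).

For the terms with $N^{1/\ell}<q\le2N$, let $Y$ be the first value of $X$ with $X\ge(2N)^\ell$, and again write $h_{LN}=\sum_{X<Y}d_X+h_Y$. The contribution of $h_Y$ is $O(1/\ell)$ by (3.3). There are $O(\ell\log N)$ other summands, and by (3.2) each satisfies

$$\sum_{N^{1/\ell}<q\le2N}\frac{T_q(d_X)}{q}\lesssim\frac NX+N^{-1/\ell}.$$

By Minkowski's inequality, their sum contributes $O(L^{-1}+\ell^2N^{-1/\ell}\log^2N)$.

Thus $\limsup_N\Sigma\lesssim L^{-1}+\ell^{-1}$, and we let $\ell\to\infty$. □

**THEOREM 3.1.** *Suppose that Assumptions 1–3 and (1.2) hold. Suppose also that either $r\ge2$, or $r<2$ and $g\in C^\alpha$ for some $\alpha\in(\alpha_r,1)$. Then $\Gamma(X)\approx X$ as $X\to\infty$, and*

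$$\lambda_M\approx\lambda_R\approx n^{-1},\qquad I_{M/R}=O(1).$$

PROOF: By (1.2) and (2.2),

$$N\lesssim\operatorname{Av}J_n\le2\Gamma(2LN)+2(2N)^r\operatorname{Av}\|h_{LN}\|_n^2 .$$

By Lemma 3.1, we can fix $L$ so that the last term is absorbed by the left side for all large $N$. Hence $\Gamma(X)\gtrsim X$. The reverse bound is Lemma 2.1(a).

Consequently there is a constant $C$ such that

$$\Gamma(Ck)-\Gamma(k)\gtrsim k\quad\text{for all large } k, \tag{3.4}$$

and so $S(u^2,\lambda)\gtrsim k^{1-r}$. By Lemma 2.2, $ER(\lambda)\approx k^{1-r}+k/n$ whenever $k\to\infty$ and $k=o(n)$. By Lemma 2.3, this applies to both $\lambda_M$ and $\lambda_R$, and both risks are $O(n^{1/r-1})$. Hence $k_M\approx k_R\approx n^{1/r}$, and both risks have exact order $n^{1/r-1}$. □

The conclusion extends to the stronger loss functions of [5]. In the present setting these are

$$EL_\rho(\lambda)=E\|Kf_{n\lambda}-g\|_{(\rho)}^2,\qquad \|v\|_{(\rho)}^2=\sum_\nu(1+|\nu|^r)^\rho|\hat v_\nu|^2 .$$

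**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1, $EL_\rho(\lambda_M)\lesssim\inf_\lambda EL_\rho(\lambda)$ for each $0\le\rho<1-1/r$.*

PROOF: Put $d=r-1-r\rho>0$ and $v=EKf_{n\lambda}$. Then $\tilde v_{0n}=\tilde g_{0n}$, $\tilde v_{\nu n}=w_\nu\tilde g_{\nu n}$ for $\nu\in\Lambda_n$, and $|v|_r^2\le J_n\lesssim n$. Apply (2.7) and Lemma 2.1(b) to the frequencies in $\Lambda_n\cup\{0\}$, and apply the bound on $|v|_r$ and Lemma 2.1(a) to the others. This gives

$$\|v-g\|_{(\rho)}=\Big(\sum_{\Lambda_n}(1+|\nu|^r)^\rho u_\nu^2|\hat g_\nu|^2\Big)^{1/2}+O(n^{-d/2})$$

uniformly in $\lambda$. The sum increases with $\lambda$. By (3.4) and Lemma 2.1(a), it has exact order $n^{-d/r}$ when $\lambda\approx1/n$.

The function $Kf_{n\lambda}$ is the minimal interpolant of the fitted values, so its variance in this norm has exact order $n^{-1}(1+\sum_{\Lambda_n}|\nu|^{r\rho}w_\nu^2)$. This expression decreases with $\lambda$, and also has exact order $n^{-d/r}$ when $\lambda\approx1/n$.

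Hence $EL_\rho(\lambda)\gtrsim n^{-d/r}$ for all $\lambda$, while $EL_\rho(\lambda_M)\lesssim n^{-d/r}$. □

Let $\Delta_tg=g(\cdot+t)-g$. For $r=2$ we have $\gamma_{\nu n}=(n/\pi)^2\sin^2(\pi\nu/n)$, and hence

$$4\pi^2J_n/n=n\|\Delta_{1/n}g\|_n^2 . \tag{3.5}$$

So (1.3) says that the quadratic variation of $g$ along the uniform partitions has a positive limit. This alone is enough to recover Wahba's identity asymptotically.

**THEOREM 3.2.** *Suppose that Assumptions 1–3 hold with $r=2$, and that $J_n\sim bn$ with $b>0$. Then $\|\Delta_tg\|^2\sim4\pi^2bt$ as $t\downarrow0$, and*

$$\lambda_M\sim\lambda_R\sim\sigma^2/(bn),\qquad I_{M/R}\to1 .$$

PROOF: Let $a_n=n^{1/2}\|\Delta_{1/n}g\|_n$ and $\varphi(x)=x^{1/2}\|\Delta_{1/x}g\|$. By (3.5), $a_n\to2\pi\sqrt b$. We first show that

$$\operatorname{Av}|a_n-\varphi(n)|\to0\quad\text{as } N\to\infty. \tag{3.6}$$

Replacing $g$ by $v=V_{LN}g$ changes $a_n$ by at most $2n^{1/2}\|h_{LN}\|_n$. It changes $\varphi(n)$ by at most $2n^{1/2}\|h_{LN}\|\lesssim L^{-1/2}$. In view of Lemma 3.1, it suffices to prove (3.6) with $v$ in place of $g$, for each fixed $L$.

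The function $G_n=(\Delta_{1/n}v)^2$ has degree at most $4LN$, so

$$n\|\Delta_{1/n}v\|_n^2-n\|\Delta_{1/n}v\|^2=n\sum_{0<|l|\le4L}(\widehat{G_n})_{ln}. \tag{3.7}$$

Now $G_n$ is the integral of $H_{s,t}=v'(\cdot+s)\,v'(\cdot+t)$ over $0\le s,t\le1/n$. For fixed $l\ne0$, the Cauchy–Schwarz and Bessel inequalities give

$$\sum_{N<n\le2N}|(\widehat{G_n})_{ln}|\le\int_0^{1/N}\!\!\int_0^{1/N}N^{1/2}\|H_{s,t}\|\,ds\,dt\le N^{-3/2}\|v'\|_\infty\|v'\| .$$

This tends to $0$, because $\|v'\|_\infty=o(N)$ and $\|v'\|^2\lesssim\Gamma(2LN)=O(N)$. So the average absolute value of (3.7) tends to $0$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$, we obtain (3.6).

By Lemma 2.1(a), $\|\Delta_tg\|^2\lesssim|t|$. Also $\big|\|\Delta_sg\|-\|\Delta_tg\|\big|\le\|\Delta_{s-t}g\|$. Hence $|\varphi(y)-\varphi(x)|\lesssim\eta^{1/2}$ if $x\le y\le(1+\eta)x$ and $0<\eta<1/2$. For fixed $\eta$ and large $x$, (3.6) provides an integer $n$ in this interval with $|a_n-\varphi(n)|=o(1)$. Letting $\eta\to0$ gives $\varphi(x)\to2\pi\sqrt b$, which is the first assertion.

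Since $u(\lambda\nu^2)=\int_0^\infty e^{-t}(1-\cos(t\nu\sqrt\lambda))\,dt$, dominated convergence now gives

$$S(u,\lambda)=\frac12\int_0^\infty e^{-t}\|\Delta_{t\sqrt\lambda/(2\pi)}\,g\|^2\,dt\sim\pi b\sqrt\lambda,\qquad\lambda\downarrow0 .$$

The left side is concave in $\lambda$, so this relation may be differentiated. Thus $S(uw,\lambda)=\lambda\,\partial_\lambda S(u,\lambda)\sim\frac\pi2b\sqrt\lambda$. By subtraction, also $S(u^2,\lambda)\sim\frac\pi2b\sqrt\lambda$.

Here $m_0=\pi/2$, so Lemma 2.2 and (2.9) give $\lambda_M\sim\sigma^2/(bn)$. If $k\to\infty$ and $k=o(n)$, Lemma 2.2 and (2.6) give

$$ER(\lambda)\sim\tfrac\pi2\big(b\lambda^{1/2}+\sigma^2n^{-1}\lambda^{-1/2}\big).$$

By Lemma 2.3 this applies to $\lambda_M$ and $\lambda_R$. The right side is minimised at $\sigma^2/(bn)$, and the remaining assertions follow. □

## 4. LOWER BOUNDS FOR THE INEFFICIENCY OF $\lambda_M$

First let $1<r<2$. We shall satisfy (1.3) by means of narrow peaks at the rationals, which are seen by the design but carry little $L^2$ mass. A peak at $a/q$ is seen whenever $q$ divides $n$, so the heights must be balanced over divisors. Define $z_q>0$ by

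$$z_q^2=q^{1-r}\prod_{p\mid q}\frac{1-p^{r-2}}{1-p^{-1}}\le q^{1-r},$$

where the product is over primes. With $\phi$ denoting Euler's function, $\phi(q)z_q^2$ is Jordan's totient of order $2-r$. Hence

$$\sum_{q\mid n}\phi(q)z_q^2=n^{2-r}; \tag{4.1}$$

indeed both sides are multiplicative, and the sum telescopes for prime powers. At $r=2$, all the heights with $q>1$ would vanish.

For reduced fractions modulo $1$, put $Z(a/q)=\xi_{a/q}z_q$, where $\xi_{a/q}=\pm1$. Put $Z=0$ at the irrationals. Fix a $C^\infty$ function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi(0)=1$. Given widths $0<\delta_j\le4^{-j-2}$, $j\ge0$, define the periodic functions

$$B_j(x)=\sum_{2^j\le q<2^{j+1}}\ \sum_{a\in\mathbb Z,\ \gcd(a,q)=1}Z(a/q)\,\psi\Big(\frac{x-a/q}{\delta_j}\Big),$$

and let $\eta_j^2=2^{j(3-r)}\delta_j^{2-r}$.

The centres of the peaks in $B_j$ are more than $4^{-j-1}$ apart, so the peaks are disjoint. Their squared heights total $O(2^{j(3-r)})$ over a period. Using Hölder's inequality in the form $|v|_r^2\lesssim\|v\|^{2-r}\|v'\|^r$, we obtain

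$$\|B_j\|_\infty\le2^{-j(r-1)/2},\qquad\|B_j\|^2\lesssim\eta_j^2\delta_j^{r-1},\qquad|B_j|_r^2\lesssim\eta_j^2/\delta_j . \tag{4.2}$$

In particular, $B=\sum_jB_j$ is continuous.

**LEMMA 4.1.** *The signs $\xi_{a/q}$ can be fixed so that, for every choice of widths with $\sum\eta_j<\infty$,*

$$J_n(B)\sim b_rn,\qquad\text{where}\quad b_r=\int_0^1\frac{dx}{\zeta_r(x)}.$$

PROOF: Choose the signs independently and uniformly. By (4.1), $E|\tilde Z_{\nu n}|^2=n^{-r}$. Hence

$$EJ_n(Z)=\sum_{\nu=1}^{n-1}1/\zeta_r(\nu/n)\sim b_rn .$$

As a quadratic form in the signs, $J_n(Z)$ is positive semidefinite and has trace $O(n)$. By (2.2) and $z_q\le1$, its operator norm is at most $n^{r-1}$. Its variance is therefore $O(n^r)$.

For a polynomial of degree two in independent signs and $p\ge2$, the $L^p$ norm is at most $p-1$ times the $L^2$ norm [7, Theorem 9.21]. Since $r<2$, Markov's inequality with large $p$ and the Borel–Cantelli lemma give $J_n(Z)\sim b_rn$ almost surely. Fix such signs.

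It remains to show that $J_n(B-Z)=o(n)$. Let $Z_j$ be the part of $Z$ with denominators in $[2^j,2^{j+1})$. Then $B_j-Z_j$ vanishes at the centres of the peaks of $B_j$.

For given $q$, let $\ell=\operatorname{lcm}(q,n)$. The map $(a,i)\mapsto i/n-a/q$ sends $\mathbb Z_q\times\mathbb Z_n$ onto the multiples of $1/\ell$ modulo $1$, and takes each value $qn/\ell$ times. So at most $2qn\delta_j$ pairs give a non-zero value within $\delta_j$ of $0$. Thus $n\|B_j-Z_j\|_n^2\lesssim n\delta_j2^{j(3-r)}$, and (2.2) gives

$$J_n(B_j-Z_j)\lesssim n\eta_j^2(n\delta_j)^{r-1}.$$

On the other hand, by (2.2) and (4.2),

$$J_n(B_j)\lesssim n\eta_j^2(n\delta_j)^{-1},\qquad J_n(Z_j)\lesssim n^{r-1}2^{j(3-r)}=n\eta_j^2(n\delta_j)^{r-2}.$$

We use the first estimate when $n\delta_j\le1$, and the other two when $n\delta_j>1$. This gives

$$\big(J_n(B-Z)/n\big)^{1/2}\lesssim\sum_j\eta_j\min\{1,(n\delta_j)^{(r-2)/2}\},$$

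which tends to $0$ by dominated convergence. □

We now add isolated frequencies, each of which acts like a smooth solution over a long range of $n$. Let $N_0<N_1<\cdots$ be integers with $N_j^{(r-1)^2}\ge8^j$. Put $A_j=2^{-j}N_j^{(1-r)/2}$ and

$$g=B+\sum_jC_j,\qquad C_j(x)=\pm2A_j\cos(2\pi N_jx). \tag{4.3}$$

The signs in (4.3) are chosen last, in such a way that $|\hat g_{N_j}|=|\hat B_{N_j}\pm A_j|\ge A_j$.

We shall measure the bias by the seminorm

$$[v]_k=\Big(\sum_\nu\min\{1,|\nu/k|^{2r}\}|\hat v_\nu|^2\Big)^{1/2}\le\min\{\|v\|,\ k^{-r/2}|v|_r,\ k^{-r}|v|_{2r}\}. \tag{4.4}$$

**LEMMA 4.2.** *If $\sum\eta_j<\infty$, then the function (4.3) is continuous and satisfies (1.3). Uniformly for $1\le k\le n$,*

$$nER(\lambda_R)\lesssim k+n[g]_k^2+n^{2-r}. \tag{4.5}$$

*If integers $n_j$ satisfy $t_j:=4^{-j}n_jN_j^{-r}\ge1$, then for $n=n_j$ and all large $j$,*

$$nER(\lambda_M)\gtrsim N_jt_j^{1/(r+1)}. \tag{4.6}$$

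PROOF: The series (4.3) converges uniformly. By (2.2),

$$J_n(C_j)\lesssim4^{-j}n\min\{N_j/n,\ (n/N_j)^{r-1}\}.$$

So $J_n(\sum C_j)=o(n)$ by dominated convergence, and Lemma 4.1 gives (1.3). The bound (4.5) follows from (2.4) and Lemma 2.2.

Now let $n=n_j$, so that $N_j\le n/2$ for $j\ge1$. Since $n\ge N_j^r$, we have

$$A_j^2/n^{1-r}=4^{-j}(n/N_j)^{r-1}\ge2^j .$$

By Lemma 2.1(b), $|\tilde g_{N_jn}|\ge A_j/2$ for large $j$.

If $k_M\le N_j$, this frequency alone gives $nER(\lambda_M)\gtrsim nA_j^2=N_jt_j$. If $k_M>N_j$, then (2.9) gives $k_M/n\gtrsim(N_j/k_M)^rA_j^2$, and so $nER(\lambda_M)\gtrsim k_M\gtrsim N_jt_j^{1/(r+1)}$. □

**THEOREM 4.1.** *Suppose that Assumptions 1 and 2 hold with $1<r<2$, and let $\kappa$ be given by (1.4).*

*(a) Every continuous periodic $g$ satisfying (1.2) has $I_{M/R}=O(n^\kappa)$.*

*(b) For every positive sequence $\epsilon_n\to0$, there is a continuous periodic $g$ satisfying (1.3) such that $I_{M/R}\ge\epsilon_nn^\kappa$ for infinitely many $n$.*

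PROOF: Let $\theta=\max\{2-r,\ 1/(2r+1)\}$. Then $r\theta<1$ and $\kappa=r(1-r\theta)/(r+1)^2$.

(a) Put $\mathcal R=nER(\lambda_R)$. By (2.4) and Lemma 2.3, $k_R\lesssim\mathcal R\lesssim n^{1/r}$. One non-zero Fourier coefficient of $g$ gives

$$\mathcal R\gtrsim nk_R^{-2r}+k_R\gtrsim n^{1/(2r+1)}.$$

Splitting the sum for $J_n$ at $\lambda_R\gamma_{\nu n}=1$ gives

$$J_n\le2\lambda_R^{-1}S_n(u,\lambda_R)+4n^rS_n(u^2,\lambda_R).$$

The first term is $O(k_R)=o(n)$ by Lemma 2.2, so (1.2) implies $\mathcal R\gtrsim n^{2-r}$. Hence $\mathcal R\gtrsim n^\theta$.

Next let $N>0$. If $\gamma\le N^r$, then $u(\lambda\gamma)\le2\lambda N^ru(N^{-r}\gamma)$. If $\gamma>N^r$, then

$$\frac{u(\lambda\gamma)}{u^2(\lambda_R\gamma)}\le2\min\{1,\lambda\gamma\}\big(1+(\lambda_R\gamma)^{-2}\big)\le2+2\lambda\lambda_R^{-2}N^{-r}.$$

By Lemma 2.2, it follows that

$$nS_n(u,\lambda)\lesssim k^{-r}\big(nN+\mathcal R^{2r+1}N^{-r}\big)+\mathcal R .$$

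Choose $N^{r+1}=\mathcal R^{2r+1}/n$ and $k^{r+1}=nN$. Then $k=(n^r\mathcal R^{2r+1})^{1/(r+1)^2}$, which tends to infinity and is $O(n^{1/r})$. So (2.8) applies, and

$$I_{M/R}\lesssim1+k/\mathcal R=1+(n/\mathcal R^r)^{r/(r+1)^2}\lesssim n^\kappa .$$

(b) Let $a=((2r+1)\theta-1)/(r+1)$. Then

$$0\le a<1/r,\qquad 1-2r\theta+a(r+1)=\theta,\qquad (1+a)/(r+1)=\theta+\kappa .$$

We choose the parameters of (4.3) inductively, starting from $n_{-1}=N_{-1}=1$. At stage $j$, take $\delta_j\le4^{-j-2}$ so small that $\eta_j\le2^{-j}$ and $\|B_j\|\le2^{-j}/n_{j-1}$. Take an integer $D_j>N_{j-1}$ with $D_j^{(r-1)^2}\ge8^j$ and $D_j^{(1-r)/2}\le1/n_{j-1}$. Let

$$H_j=D_j^{r+1}+\Big(\sum_{i\le j}|B_i|_{2r}+\sum_{i<j}|C_i|_{2r}\Big)^2 .$$

This number is finite and does not depend on the signs in (4.3). Finally, put $N_j=D_j\lceil n_j^a\rceil$, where $n_j>n_{j-1}$ is so large that $t_j\ge1$ and $j4^jH_j\epsilon_{n_j}\le1$. This is possible because $ar<1$ and $\epsilon_n\to0$.

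Let $n=n_j$ and $k=n^\theta$. The terms of $g$ with index greater than $j$ have total $L^2$ norm $O(1/n)$. Since $|C_j|_{2r}^2\le2N_j^{r+1}$, the sum $v$ of the other terms satisfies $|v|_{2r}^2\lesssim H_jn^{a(r+1)}$. Hence (4.4) and (4.5) give

$$nER(\lambda_R)\lesssim H_jn^\theta .$$

By (4.6),

$$nER(\lambda_M)\gtrsim(4^{-j}nN_j)^{1/(r+1)}\ge4^{-j}n^{\theta+\kappa}.$$

Thus $I_{M/R}\gtrsim j\epsilon_nn^\kappa$ at $n=n_j$, with a constant independent of $j$. □

Next we show that the Hölder exponent in Theorem 3.1 cannot be lowered.

**THEOREM 4.2.** *Suppose that Assumptions 1 and 2 hold with $1<r<2$, and let $0<\alpha<\alpha_r$. There are $c>0$ and a periodic $g\in C^\alpha$ satisfying (1.3) such that $I_{M/R}\ge n^c$ for infinitely many $n$.*

PROOF: Let $p=(r-1)/(2\alpha)$, so that $p>(3-r)/(2-r)>2$. Take $\delta_j=2^{-jp-4}$. Then $\eta_j^2\approx\delta_j^\mu$, where $\mu=2-r-(3-r)/p\in(0,1)$, and so $\sum\eta_j<\infty$.

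We have $\|B_j\|_\infty\lesssim\delta_j^\alpha$ and $\|B_j'\|_\infty\lesssim\delta_j^{\alpha-1}$. Therefore

$$|B(x+t)-B(x)|\lesssim\sum_j\delta_j^\alpha\min\{1,|t|/\delta_j\}\lesssim|t|^\alpha .$$

Since $\alpha<(r-1)/2$, the $C^\alpha$ norm of $C_j$ is $O(2^{-j})$. Hence $g\in C^\alpha$. By (4.2) and (4.4),

$$[B]_k\lesssim\sum_j\delta_j^{(r-1+\mu)/2}\min\{1,(k\delta_j)^{-r/2}\}\lesssim k^{(1-r-\mu)/2}.$$

Let the $N_j$ increase so fast that, in addition, $N_j^{\mu/2}\ge4^j$ and $N_{j+1}^{r-1}\ge N_j^{r+1}$. Take $n=n_j=\lceil N_j^{r+\mu}\rceil$, so that $t_j\ge N_j^{\mu/2}$. Take $k=N_jt_j^{1/(2r+1)}$, which lies in $[N_j,n]$. Then $n[B]_k^2\lesssim N_j$ and $n[C_j]_k^2\lesssim k$, while

$$n\Big[\sum_{i<j}C_i\Big]_k^2\lesssim nk^{-2r}N_{j-1}^{r+1}\lesssim N_j,\qquad n\Big[\sum_{i>j}C_i\Big]_k^2\lesssim nN_{j+1}^{1-r}\lesssim1 .$$

These four bounds remain valid if $\mu$ is replaced, in the choice of $N_j$ and $n_j$, by any smaller positive number. Since $r(2-r)<1$, we may therefore assume that $(r+\mu)(2-r)\le1$, so that also $n^{2-r}\lesssim N_j$.

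Now (4.5) gives $nER(\lambda_R)\lesssim k$. By (4.6), $I_{M/R}\gtrsim t_j^{1/(r+1)-1/(2r+1)}$, which exceeds a fixed positive power of $n_j$ for large $j$. □

Finally, Theorem 3.2 also fails for every $r>2$, and in particular for cubic splines. In this range, aliases that add in phase contribute a fixed proportion of $J_n$, and they can conceal an oscillation of the spectrum.

**THEOREM 4.3.** *Suppose that Assumptions 1 and 2 hold with $r>2$. There is a continuous periodic $g$ satisfying (1.3) such that $\limsup I_{M/R}>1$.*

PROOF: Since $r>2$, the function $\zeta_{r/2}^2/\zeta_r$ is bounded and continuous on $(0,1)$, and it exceeds $1$. Define

$$U_\tau=\int_0^1\frac{\zeta_{(r-\mathrm i\tau)/2}^2}{\zeta_r}\,dx,\qquad U_\tau'=\int_0^1\frac{\zeta_{r-\mathrm i\tau}}{\zeta_r}\,dx .$$

These are continuous in $\tau$, with $U_0>1=U_0'$. Fix $\tau>0$ so small that $m_\tau\ne0$, $U_\tau'\ne0$ and $z:=U_\tau/U_\tau'\ne1$.

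Let $\hat g_0=0$ and $\hat g_{-\nu}=\overline{\hat g_\nu}$. For $\nu\ge1$, let

$$\hat g_\nu=\nu^{-r/2}\Big(\sqrt2\cos\big(\tfrac\tau2\log\nu\big)+\mathrm i\,\xi_\nu\sqrt{1+|z|-\operatorname{Re}(z\nu^{\mathrm i\tau})}\Big),$$

where the $\xi_\nu$ are independent uniform signs. The Fourier series converges absolutely, so $g$ is continuous. With $c_0=2+|z|>|1-z|$, we have

$$|\nu|^r|\hat g_\nu|^2=c_0+\operatorname{Re}\big((1-z)|\nu|^{\mathrm i\tau}\big). \tag{4.7}$$

Write $J_n=J_n'+J_n''$, according to the real and imaginary parts of $\tilde g_{\nu n}=\sum_l\hat g_{\nu+ln}$. The real part is

$$\sqrt2\,n^{-r/2}\operatorname{Re}\big(n^{\mathrm i\tau/2}\zeta_{(r-\mathrm i\tau)/2}(\nu/n)\big).$$

By convergence of Riemann sums,

$$J_n'/n=\int_0^1\frac{|\zeta_{(r-\mathrm i\tau)/2}|^2}{\zeta_r}\,dx+\operatorname{Re}(U_\tau n^{\mathrm i\tau})+o(1).$$

The terms of $J_n''$ are uniformly bounded and even in $\nu$. For $0<\nu<n/2$ they are independent, and the signs occurring within each term are distinct. Hence

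$$EJ_n''/n=1+|z|-\operatorname{Re}(zU_\tau'n^{\mathrm i\tau})+o(1).$$

By Hoeffding's inequality and the Borel–Cantelli lemma, we may fix the signs so that $J_n''-EJ_n''=o(n)$. The two oscillating terms cancel by the choice of $z$, so (1.3) holds.

By Theorem 3.1, $\lambda_M\approx1/n$. Let $\omega_n=(1-z)m_\tau k_M^{\mathrm i\tau}$, whose modulus is a constant in $(0,c_0m_0)$. At $\lambda=\lambda_M$, equations (4.7) and (2.5) and Lemma 2.2 give

$$S_n(uw,\lambda)=\lambda k\,\big(c_0m_0+\operatorname{Re}\omega_n+o(1)\big),$$

$$S_n(u^2w,\lambda)=\frac{\lambda k}{2r}\big(c_0m_0+\operatorname{Re}((1+\mathrm i\tau)\omega_n)+o(1)\big).$$

The first relation and (2.9) yield

$$\sigma^2m_0k_M^r/n=c_0m_0+\operatorname{Re}\omega_n+o(1). \tag{4.8}$$

Let $F(s)=ER(\lambda_Me^s)$. The second relation, (2.6) and (4.8) yield

$$F'(0)=2S_n(u^2w,\lambda_M)-\frac{2\sigma^2}{n}\sum w_\nu^2u_\nu=-\frac{\lambda_Mk_M}{r}\big(\tau\operatorname{Im}\omega_n+o(1)\big).$$

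Also $F(0)\approx\lambda_Mk_M$, and (2.4) gives $|F'|\le2F$ and $|F''|\le4F$.

Suppose that $I_{M/R}\to1$. By Taylor's theorem, $F'(0)/F(0)\to0$, and so $\operatorname{Im}\omega_n\to0$. Then $\tau\log k_M$ converges modulo $\pi$, and $\operatorname{Re}\omega_n$ has at most two limit points. Taking logarithms in (4.8), we find that $\log n$ has at most two limit points modulo $r\pi/\tau$. This is impossible, because $\log n$ tends to infinity with increments tending to $0$. □
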